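# Efficient Finite-Sample Uncertainty Quantification for Hawkes Networks with Unknown Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge weights of a Hawkes network determine its Granger causality graph. Existing finite-sample confidence sets for these weights take the kernel shapes and the background rate as inputs, and they remain wider than the classical asymptotic intervals as the horizon grows. We remove both drawbacks. We construct an explicit confidence box whose coverage holds at every horizon and every parameter value. The background rates may be unknown, and the kernels may be arbitrary unknown nonnegative integrable functions on a given bounded interval. For every stable network, the width attains the semiparametric efficiency bound with the Gaussian critical value, without any smoothness or boundedness of the kernels. When the shapes are known, the same construction attains the width of the simultaneous Wald intervals. At interior parameters, no valid box improves on these limits.

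## 1 Introduction

A multivariate Hawkes process describes events on a network in which each event raises the rate of later ones. The total influence $\alpha_{ij}$ of node $j$ on node $i$ vanishes exactly when $j$ does not Granger-cause $i$ [9]. A claim about an edge therefore calls for a confidence interval for $\alpha_{ij}$, ideally one that is valid at the actual observation time $T$.

Wang, Xie, Cuozzo, Mak and Xie [20] obtained such a guarantee by inverting exponential martingales of the score. For a network with $D$ nodes, their set covers the row $\boldsymbol\alpha_i$ with probability at least $1-\varepsilon$. It has two limitations. The background rate and the shape of every incoming kernel must be known. Also, even with oracle tuning, the limiting half-width is $\sqrt{2\ln(2D/\varepsilon)}$ standard errors, which exceeds the Gaussian critical value.

We show that neither limitation is necessary. Because the intensity is linear in the kernels, a weighted event count equals a martingale plus a linear functional of the kernels, and the coefficients of this functional are observable. We choose the weights sequentially so that these coefficients match those of $\alpha_{ij}$ at *every* lag, up to $o(T^{-1/2})$. The bias is then negligible for all kernel shapes at once, and no kernel has to be estimated.

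**Contributions.**

1. We give a confidence box with finite-sample coverage under unknown background rates and unknown kernels of bounded memory. Coverage needs no stability, smoothness, or bound on the parameters (Theorems 3.1 and 3.2(a)).
2. For every stable network, its center is an efficient estimator and its width has the Gaussian limit. A bound of order $T^{-1/2}$ holds uniformly over all kernel shapes (Theorem 3.2(b,c)).
3. In the model of [20], the box has a strictly smaller limiting width than the oracle set of that paper. In both models the limit is optimal at interior parameters (Theorem 3.3).

**Related Work.** Asymptotic parametric inference for Hawkes processes is well developed. Davis and Kresin [4] treat general estimating equations with predictable weights, and [21] treats high-dimensional networks. For unknown shapes, [1] estimates the integrated kernels consistently, and [10] proves oracle inequalities using a Bernstein inequality with observed variance.

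The closest nonparametric work is by Duverger and Rousseau [8]. They identify the efficiency bound under bounded memory and prove a Bernstein–von Mises theorem, whose conditions they verify for Hölder-smooth kernels. The resulting coverage is asymptotic. Finite-sample coverage is obtained in [20] for known shapes and in [14] for Poisson processes. We know of no earlier Hawkes confidence set that is both valid in finite samples and efficient, even for known shapes.

These two properties have been combined for means and linear regression [18, 2, 6, 15, 17]. Our Lemma 3.1 is a counting-process version of the Gaussian continuation argument of Martinez-Taboada and Ramdas [15, 17], which builds on martingale Berry–Esseen proofs such as [3]. In particular, [17] spends a pilot variance budget on observed squares and pays for the leftover variance. That work needs a known moment bound. We need none, because the size of a potential jump is known in advance.

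Using predictable weights to trade bias for variance comes from online debiasing [7], and approximating optimal weights by a growing dictionary comes from [16]. Our main new step is to balance an infinite-dimensional nuisance uniformly over lags, using isolated events.

## 2 Background

We observe simple point processes $N^1,\dots,N^D$ on $(0,T]$, started from an empty history, with intensities
$$\lambda_k(t)=\mu_k+\sum_{j=1}^D\alpha_{kj}\sum_{s\in N^j,\ s<t}\varphi_{kj}(t-s).$$
Here $\mu_k>0$, the matrix $A=(\alpha_{kj})$ is nonnegative, and each $\varphi_{kj}$ is a probability density on $(0,\infty)$. The expected number of events in $(0,T]$ is finite for every $A$ [5]. We fix a node $i$, write $\lambda=\lambda_i$, and infer $\boldsymbol\alpha_i=(\alpha_{i1},\dots,\alpha_{iD})^\top$.

### 2.1 Linear structure of the intensity

We treat two models. In each, the parameter of node $i$ is a nonnegative integrable function $\theta$ on a finite measure space $(\mathcal U,\nu)$, and
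$$\lambda(t)=\lambda_0+X_t(\theta),\qquad \alpha_{ij}=\langle e_j,\theta\rangle,\qquad \langle r,g\rangle=\int rg\,d\nu .$$
The constant $\lambda_0$ is known, and the linear map $X_t$ is determined by an observed *state*.

**Model I (known shapes).** The state is $\eta(t)\in\mathbb R_+^D$, where $\eta_k(t)=\sum_{s\in N^k,s<t}\varphi_{ik}(t-s)$. Take $\mathcal U=\{0,\dots,D\}$ with counting measure, $x=(1,\eta)$, $\theta=(\mu_i,\boldsymbol\alpha_i)$, $X_t(g)=g^\top x(t)$ and $\lambda_0=0$. The $e_j$ are unit vectors. If $\mu_i$ is known, delete coordinate $0$ and set $\lambda_0=\mu_i$. This last case is the model of [20].

**Model II (unknown shapes).** All densities are unknown and vanish outside $(0,L]$, with $L$ given. The state lists the nodes and lags of the events in $[t-L,t)$. Take $\mathcal U=\{0\}\cup([D]\times(0,L])$, with unit mass at $0$ and Lebesgue measure on each interval. Set $\lambda_0=0$, $\theta(0)=\mu_i$, $\theta(k,u)=\alpha_{ik}\varphi_{ik}(u)$, and
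$$X_t(g)=g(0)+\sum_k\sum_{s\in N^k\cap[t-L,t)}g(k,t-s).$$
Here $e_j$ is the indicator of $\{j\}\times(0,L]$.

For a weight process $w$ and an interval $J$, define the *exposure* $B_Jw$, a function on $\mathcal U$. In Model I it is $\int_Jwx\,dt$. In Model II it is
$$B_Jw(0)=\int_Jw\,dt,\qquad B_Jw(k,u)=\sum_{s\in N^k}w(s+u)\mathbf 1\{s+u\in J\}.$$
The exposure is observable, and
$$\int_Jw(t)X_t(g)\,dt=\langle B_Jw,g\rangle. \tag{1}$$

**Notation.** We write $\bar B_J=B_J/|J|$, $(\mathcal H_t)$ for the history, $\mathbb I$ for the identity matrix, and $z_\gamma$ for the upper $\gamma$-quantile of $\mathcal N(0,1)$. A *feature* is a bounded measurable function $f$ of the state, and $f(t)$ is its value at time $t$. For $Q\succ0$ and $Y\sim\mathcal N(0,Q)$, let $c_\varepsilon(Q)$ be the $(1-\varepsilon)$-quantile of $\max_j|Y_j|/\sqrt{Q_{jj}}$. It is continuous in $(\varepsilon,Q)$ and invariant under scaling of $Q$.

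### 2.2 Efficient weights and Fisher information

Our statements about width use the following condition. Our coverage statements do not.

**Assumption S.** The spectral radius of $A$ is less than one. In Model I, each $\varphi_{kj}$ also is square integrable and has a finite mean.

Under Assumption S there is a stationary version of the process, with expectation $\tilde{\mathbb E}$. Put $Bf=\tilde{\mathbb E}B_{(0,1]}f$. Let $\mathcal W$ be the Hilbert space of functions of the state with inner product $(f,g)=\tilde{\mathbb E}[fg\lambda]$ and norm $\|\cdot\|$. Let $\mathcal K=L^2((1+\theta)d\nu)$.

**Lemma 2.1.** *Under Assumption S, $B$ extends to a bounded surjection $\mathcal W\to\mathcal K$. Let $w_j^*$ be the minimum-norm solution of $Bw=e_j$. Then $\Sigma_{jk}=(w_j^*,w_k^*)$ defines a positive definite matrix. In Model I, $\Sigma$ is the $\boldsymbol\alpha_i$-block of the inverse of the Fisher information $I^*=\tilde{\mathbb E}[xx^\top/\lambda]$.*

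Write $\sigma_j^2=\Sigma_{jj}$. In Model II, the lemma is a dual form of the norm equivalence in [8], and $\Sigma$ is the semiparametric efficiency bound. Appendix A computes an example, and Appendix B contains all proofs.

## 3 Main Results

### 3.1 The benchmark

Consider Model I with $\mu_i$ known. Theorem 3.2 of [20] gives a valid confidence set for any fixed family of test directions. Their Proposition 1 builds the directions from the true $I^*$ and obtains the half-widths
$$\sqrt{2\ln(2D/\varepsilon)}\ \sigma_jT^{-1/2}(1+o(1)).$$
Its proof covers the part of the set in a shrinking neighborhood of the truth.

We attain $c_\varepsilon(\Sigma)\sigma_jT^{-1/2}(1+o(1))$ for the whole set, without an oracle, in both models. The union bound and the Gaussian tail bound give
$$c_\varepsilon(\Sigma)\le z_{\varepsilon/2D}<\sqrt{2\ln(2D/\varepsilon)}. \tag{2}$$

### 3.2 Confidence boxes from arbitrary weights

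Fix $\varepsilon\in(0,1)$, $0<\delta\le\varepsilon/6$ and $t_0<T$. Let $Q_0\succ0$ be an $\mathcal H_{t_0}$-measurable $D\times D$ matrix, which serves as a variance budget. Let $v$ be a predictable $\mathbb R^D$-valued process with bounded paths that vanishes on $[0,t_0]$. Define the *accepted weights* $w$ recursively over the events by
$$w(t)=v(t)\,\mathbf 1\big\{\Delta_{t-}+(v(t)^\top Q_{t-}^{-1}v(t))^{3/2}\le2\delta\big\}, \tag{3}$$
$$Q_t=Q_0-\int_{(0,t]}ww^\top dN^i,\qquad \Delta_t=\int_{(0,t]}\big(w(s)^\top Q_{s-}^{-1}w(s)\big)^{3/2}dN_s^i .$$
Then $w$ is predictable and $\Delta_T\le2\delta$. Moreover $w^\top Q_{t-}^{-1}w\le3^{-2/3}<1/2$, so $Q_t$ stays positive definite. Let $M_t=\int_0^tw\,(dN^i-\lambda\,ds)$.

**Lemma 3.1.** *Let $Z\sim\mathcal N(0,\mathbb I)$ be independent of the data. Given $\mathcal H_{t_0}$, the law of $M_T+Q_T^{1/2}Z$ is within total variation distance $\delta$ of $\mathcal N(0,Q_0)$.*

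The variable $Z$ appears only in the analysis. Define the estimator and its observed imbalance by
$$\hat{\boldsymbol\alpha}=\int_0^Tw\,(dN^i-\lambda_0\,dt),\qquad \rho_j=\sup_{\mathcal U}\frac{|B_{(0,T]}w_j-e_j|}{B_{(0,T]}1},$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. The half-widths are
$$\ell_j=c_{\varepsilon-3\delta}(Q_0)\sqrt{(Q_0)_{jj}}+z_{\delta/2D}\sqrt{(Q_T)_{jj}}+2\rho_j\big(N_T^i+\ln(1/\delta)\big). \tag{4}$$

**Theorem 3.1 (Coverage).** *In either model, for every parameter value and every choice of $(Q_0,v)$ as above, the box $\mathcal C_T=\prod_j[\hat\alpha_j-\ell_j,\hat\alpha_j+\ell_j]$ contains $\boldsymbol\alpha_i$ with probability at least $1-\varepsilon$.*

### 3.3 Efficient confidence box with data-driven weights

We now make the first term of (4) optimal and the other two negligible. This takes two ingredients.

The first is a linear *probe* $\Pi$, which turns a bounded function $r$ on $\mathcal U$ into a feature with $\|\Pi r\|_\infty\le\|r\|_\infty$. In Model I, let $\Pi r=r^\top x/(1+|\eta|_1)$. In Model II, let
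$$\Pi r(t)=\begin{cases}r(0)&\text{if }[t-L,t)\text{ contains no event},\\ r(k,u)&\text{if its only event is on node }k\text{ at time }t-u,\\0&\text{otherwise.}\end{cases}$$
Let $\chi_0$ and $\chi_1$ indicate that the window contains zero events and one event, respectively. Then
$$\begin{aligned}B_J\Pi r(k,u)&=r(k,u)\,B_J\chi_1(k,u),\\ B_J\Pi r(0)&=r(0)\,B_J\chi_0(0)+\sum_k\int_0^Lr(k,u)\,B_J\chi_1(k,u)\,du .\end{aligned} \tag{5}$$
So $B_J\Pi$ is triangular, and the exposure at each lag can be adjusted separately.

The second ingredient is a *dictionary*. In Model I, its generators are $y_k=\eta_k/(1+|\eta|_1)$. In Model II, they are the indicators that node $k$ has no event with lag in a given dyadic subinterval of $(0,L]$. Let $f_1=1,f_2,\dots$ list all finite products of generators, ordered so that $f_l$ has at most $l$ factors.

> **Algorithm 1: Efficient confidence box for $\boldsymbol\alpha_i$.**
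>
> **Input:** the level $1-\varepsilon$ and the events on $(0,T]$, in time units such that $T\ge1$.
>
> Set $n=T^{9/10}/3$, $m=1+\lfloor\ln T\rfloor$ and $\delta=\varepsilon T^{-1/10}/6$. Let $J_1=(0,n]$, $J_2=(n,T-n]$ and $J_3=(T-n,T]$.
>
> 1. **Pilot.** Put $\hat G=\bar B_{J_1}\Pi$ and $\hat R=\Pi\hat G^{-1}$. If $\hat G$ has no bounded inverse, put $\hat R=0$. For $\beta\in\mathbb R^m$, let
> $$\hat w_{j,\beta}=\hat Re_j+\sum_{l\le m}\beta_l\,(f_l-\hat R\bar B_{J_1}f_l).$$
> Let $\hat\beta_j$ minimize $n^{-1}\int_{J_1}\hat w_{j,\beta}^2\,dN^i+|\beta|_2^2/m$, and put $\hat w_j=\hat w_{j,\hat\beta_j}$.
> 2. **Budget.** Put $\hat\Sigma=n^{-1}\int_{J_1}\hat w\hat w^\top dN^i$, $Q_0=(\hat\Sigma+T^{-1/4}\mathbb I)/|J_2|$ and $t_0=n$.
> 3. **Main block.** On $J_2$, propose $v_j=\hat w_j/|J_2|$.
> 4. **Repair.** Put $r_j=e_j-\bar B_{J_2}\hat w_j$. On $J_3$, propose $v_j=\hat Rr_j/n$.
>
> **Output:** the box $\mathcal C_T$ defined by (3) and (4).

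The only optimizations are $D$ ridge regressions. In Model II, every function on $\mathcal U$ that the algorithm computes is a step function with finitely many pieces.

**Theorem 3.2 (Validity and efficiency).** *In either model, the output of Algorithm 1 has the following properties.*

*(a) For every $T\ge1$ and every parameter value, $\mathbb P(\boldsymbol\alpha_i\in\mathcal C_T)\ge1-\varepsilon$.*

*(b) Under Assumption S, there are a constant $C$ and deterministic numbers $\gamma_T\to0$ such that, with probability at least $1-CT^{-1/30}$,*
$$\max_j\big|\sqrt T\,\ell_j-c_\varepsilon(\Sigma)\sigma_j\big|\le\gamma_T .$$
*Moreover, $\sqrt T(\hat{\boldsymbol\alpha}-\boldsymbol\alpha_i)\Rightarrow\mathcal N(0,\Sigma)$, and the coverage tends to exactly $1-\varepsilon$.*

*(c) In Model II under Assumption S, $\max_j\ell_j\le C/\sqrt T$ with probability at least $1-CT^{-1/30}$. Here $C$ depends only on $(\boldsymbol\mu,A,L,\varepsilon)$, and not on the kernel shapes.*

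The theorem allows absent edges. In Model II it allows kernels that are discontinuous, unbounded, or not square integrable.

**Remark 1 (Almost sure limit).** Run the algorithm up to time $\lfloor T^{1/31}\rfloor^{31}\sim T$. Coverage is unaffected, and the Borel–Cantelli lemma gives $\sqrt T\ell_j\to c_\varepsilon(\Sigma)\sigma_j$ with probability one.

**Remark 2 (Other targets).** The proofs use only that the $e_j$ are finitely many bounded, linearly independent functions. A single edge therefore has limiting half-width $z_{\varepsilon/2}\sigma_j/\sqrt T$. The background rate and the influence over a given range of lags are also covered.

### 3.4 Optimality

**Theorem 3.3 (Lower bound).** *In either model, fix a parameter that satisfies Assumption S and has $\theta>0$ $\nu$-almost everywhere. Consider any confidence boxes with coverage at least $1-\varepsilon$ at all stable parameters. Suppose their half-widths satisfy $\sqrt T\ell_j'\le a_j+o_{\mathbb P}(1)$ at the fixed parameter, for constants $a_j$. Then, with $Y\sim\mathcal N(0,\Sigma)$,*
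$$\mathbb P(|Y_j|\le a_j\text{ for all }j)\ge1-\varepsilon .$$

Algorithm 1 attains equality. Thus no side of its limiting box can be shortened unless another is lengthened.

**Remark 3 (Some restriction on memory is necessary).** Adding mass to a kernel at lags beyond $T$ does not change the law of the data. If the shapes are completely unrestricted, every interval that is valid for all parameters is therefore unbounded with probability at least $1-\varepsilon$.

## 4 Numerical Comparison

The table evaluates (2) at $\varepsilon=0.05$. The last column is the squared ratio of the two constants. In the limit, the oracle set of [20] needs at least this multiple of our observation time to reach the same width.

| $D$ | Constant in [20] | Upper bound on $c_\varepsilon(\Sigma)$ | Time ratio |
|---|---|---|---|
| 1 | 2.72 | 1.96 | 1.92 |
| 10 | 3.46 | 2.81 | 1.52 |
| 32 | 3.78 | 3.16 | 1.43 |

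These are limiting constants for fixed $D$, and we report no simulations. We have not optimized the tuning, and at moderate $T$ our box may be wider than the set of [20]. In Model II, our constant $C$ also deteriorates when isolated events are rare.

## Broader Impact

Declaring an edge into node $i$ whenever its lower confidence limit is positive makes the probability of any false edge at most $\varepsilon$, at every horizon. This helps in fields such as neuroscience, where a maximal delay is easier to justify than a kernel shape. The guarantee still assumes linear excitation, a constant background rate, and no hidden nodes.

## Appendix A. Example: A network without edges

Let $A=0$, so that the nodes are independent Poisson processes. In Model II, put $w(t)=N^j[t-L,t)/\mu_j-L$. The Mecke formula gives $Bw=e_j$. Also $w=X(g)/\lambda$ for a bounded $g$, so (1) shows that $w\perp\ker B$. Hence $w=w_j^*$, and $\Sigma$ is diagonal with $\sigma_j^2=\mu_iL/\mu_j$.

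In Model I with $\mu_i$ unknown, $\Sigma=\mu_i\operatorname{Cov}(\eta)^{-1}$, so $\sigma_j^2=\mu_i/(\mu_j\|\varphi_{ij}\|_2^2)$. For a shape supported on $(0,L]$, not knowing it multiplies the variance by $L\|\varphi_{ij}\|_2^2\ge1$.

## Appendix B. Proofs

### B.1 Finite-sample coverage

**Proof of Lemma 3.1.** Condition on $\mathcal H_{t_0}$. Fix a Borel function $f:\mathbb R^D\to[0,1]$ and put $F(y,Q)=\mathbb Ef(y+Q^{1/2}Z)$, which is smooth in $y$. We first show that if $a^2=w^\top Q^{-1}w\le1/2$, then
$$\big|F(y+w,Q-ww^\top)-F(y,Q)-w^\top\nabla_yF(y,Q)\big|\le a^3/2. \tag{6}$$

Assume $a>0$, and let $\xi=Q^{-1/2}w$ and $Z_1=\xi^\top Z/a$. The density of $\mathcal N(\xi,\mathbb I-\xi\xi^\top)$ relative to $\mathcal N(0,\mathbb I)$, evaluated at $Z$, is $k(Z_1)$. Here $k$ is the density of $\mathcal N(a,1-a^2)$ relative to $\mathcal N(0,1)$. The expression inside (6) therefore equals
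$$\mathbb E\big[(f(y+Q^{1/2}Z)-\tfrac12)\,(k(Z_1)-1-aZ_1)\big].$$
Subtracting $1/2$ is allowed because the second factor has mean zero.

Mehler's formula gives $k(z)=\sum_{l\ge0}a^l\mathrm{He}_l(1)\mathrm{He}_l(z)/l!$, in terms of the probabilists' Hermite polynomials. Since $\mathrm{He}_2(1)=0$,
$$\mathbb E(k(Z_1)-1-aZ_1)^2=\sum_{l\ge3}\frac{a^{2l}\mathrm{He}_l(1)^2}{l!}=\frac{e^{a^2/(1+a^2)}}{\sqrt{1-a^4}}-1-a^2 .$$
The series shows that the ratio of this quantity to $a^6$ increases with $a$. At $a^2=1/2$ the ratio is $8(2e^{1/3}/\sqrt3-3/2)<0.9$. Cauchy–Schwarz now proves (6).

Between events of node $i$, $Q_t$ is constant and $dM_t=-w\lambda\,dt$. At an event, $(M,Q)$ moves to $(M+w,Q-ww^\top)$. Thus, pathwise,
$$F(M_T,Q_T)-F(0,Q_0)=\int_{t_0}^Tw^\top\nabla_yF(M_{t-},Q_{t-})\,(dN^i-\lambda\,dt)+E,$$
where $|E|\le\Delta_T/2\le\delta$ by (6). The integrand is predictable and bounded by $a\,\mathbb E|Z_1|\le1$, so the integral has conditional mean zero. Taking expectations proves the lemma. ∎

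**Proof of Theorem 3.1.** By (1),
$$\hat\alpha_j-\alpha_{ij}=(M_T+Q_T^{1/2}Z)_j-(Q_T^{1/2}Z)_j+\langle B_{(0,T]}w_j-e_j,\theta\rangle . \tag{7}$$
We bound the three terms in absolute value by the three terms of (4), simultaneously in $j$. By Lemma 3.1, the first bound fails with probability at most $(\varepsilon-3\delta)+\delta$. Conditioning on the data and taking a union bound, the second fails with probability at most $\delta$.

For the third, we may assume $\rho_j<\infty$. Since $\theta\ge0$, the term is at most $\rho_j\langle B_{(0,T]}1,\theta\rangle\le\rho_j\int_0^T\lambda\,dt$ in absolute value. The process $\exp\{-N_t^i+(1-e^{-1})\int_0^t\lambda\,ds\}$ is a nonnegative local martingale starting at one. Since $1-e^{-1}>1/2$, Markov's inequality gives $\int_0^T\lambda\,dt\le2(N_T^i+\ln(1/\delta))$ with probability at least $1-\delta$.

The three failure probabilities sum to at most $\varepsilon$. ∎

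### B.2 The stationary process

Assumption S holds from now on. Constants $C$ do not depend on $T$. In Model II they depend only on $(\boldsymbol\mu,A,L,\varepsilon)$. Operator norms refer to the supremum norm on $\mathcal U$.

We use the cluster representation [11]. Roots on node $k$ arrive on $\mathbb R$ as a Poisson process of rate $\mu_k$. Each event on node $k$ has a Poisson$(\alpha_{lk})$ number of children on node $l$, with independent delays of density $\varphi_{lk}$. All clusters together form the stationary process $\tilde N$. Those rooted after time $0$ form $N$.

Let $\mathbb E_c=\sum_k\mu_k\mathbb E_k$, where $\mathbb E_k$ averages over a cluster rooted on node $k$. The cluster size $S$ is the total progeny of a subcritical Poisson branching process. Its moments are finite and do not depend on the shapes. Childless roots on node $k$ have rate $q_k=\mu_k\exp(-\sum_l\alpha_{lk})>0$. We need three facts.

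**(F1)** For an interval $J$, the $l$-th cumulant of the total count $\tilde N(J)$ is at most $|J|\,\mathbb E_cS^l$. Also $\mathbb P(\tilde N(J)=0)\ge\exp(-|J|\,\mathbb E_cS)$. Both follow from Campbell's formula for the Poisson process of clusters.

**(F2)** The Poisson Poincaré inequality [13, Chapter 18] states that, for square-integrable $F$,
$$\operatorname{Var}F(\tilde N)\le\int_{\mathbb R}\mathbb E_c\mathbb E\big[F(\tilde N+\text{a cluster rooted at }s)-F(\tilde N)\big]^2ds .$$

**(F3)** The process $\tilde N-N$ is independent of $N$. Its expected number of events after time $0$ equals the $\mathbb E_c$-mean of the sum of all delays from the root. Each event has fewer than $S$ ancestors, so this is at most $\mathbb E_cS^2\cdot\max_{l,k}\int t\varphi_{lk}(t)\,dt\le C$.

**Lemma B.1.** *The operator $G=B\Pi$ is invertible on bounded functions, and $\|G^{-1}\|\le C$. The maps $B:\mathcal W\to\mathcal K$ and $R=\Pi G^{-1}:\mathcal K\to\mathcal W$ extend boundedly. The features $g_l=f_l-RBf_l$ span a dense subspace of $\ker B$.*

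**Proof.** In Model I, the variance of $r^\top\eta$ is the integrated squared contribution of one cluster. Cauchy–Schwarz bounds it by $C|r|_2^2$. Keeping only childless roots bounds it below by $\sum_kq_kr_k^2\|\varphi_{ik}\|_2^2$. So $1,\eta_1,\dots,\eta_D$ are square integrable and linearly independent. Hence $G=\tilde{\mathbb E}[xx^\top/(1+|\eta|_1)]\succ0$, and $R$ is bounded because $\mathcal K$ is finite dimensional.

In Model II, put $p(0)=B\chi_0(0)$ and $p(k,u)=B\chi_1(k,u)$. By (F1), $p(0)\ge1/C$ and $p\le C$. Count only childless roots whose window contains no event of another cluster. The Mecke formula [13, Chapter 4] then gives $p(k,u)\ge q_kp(0)$ for every $u$. Taking expectations in (5) and solving,
$$G^{-1}r(k,u)=\frac{r(k,u)}{p(k,u)},\qquad G^{-1}r(0)=\frac{r(0)-\sum_k\int_0^Lr(k,u)\,du}{p(0)} .$$
This map is bounded both in the supremum norm and on $\mathcal K$. Furthermore,
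$$\|\Pi r\|^2=\mu_ip(0)r(0)^2+\sum_k\int_0^Lp(k,u)\,r(k,u)^2(\mu_i+\theta(k,u))\,du\le C\|r\|_{\mathcal K}^2 .$$
Thus $R$ is bounded.

In either model, let $\zeta=1+X(1)/\mu_i$, so that $X(1+\theta)\le\lambda\zeta$. The second moments of $\eta$ in Model I, and (F1) in Model II, give $\sup B\zeta\le C$. At each point of $\mathcal U$, $B$ is a positive linear functional, so $(Bf)^2\le B\zeta\cdot B(f^2/\zeta)$. By (1),
$$\|Bf\|_{\mathcal K}^2\le C\langle B(f^2/\zeta),1+\theta\rangle=C\,\tilde{\mathbb E}[f^2X(1+\theta)/\zeta]\le C\|f\|^2 .$$

Since $BR$ is the identity, $f\mapsto f-RBf$ is a bounded projection onto $\ker B$. The dictionary is closed under products and generates the $\sigma$-field of the state. By the monotone class theorem its span is dense in $\mathcal W$, so its image is dense in $\ker B$. ∎

**Proof of Lemma 2.1.** Boundedness and surjectivity follow from Lemma B.1. The $w_j^*$ are linearly independent because the $e_j$ are, so $\Sigma\succ0$. In Model I, $(Bw)_k=(w,x_k/\lambda)$. Hence $w_j^*=e_j^\top I^{*-1}x/\lambda$ and $\Sigma_{jk}=e_j^\top I^{*-1}e_k$. ∎

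### B.3 Concentration, uniformly over lags

Let $K\ge1$. In Model I, call a feature *$K$-regular* if it is a $C^1$ function of $y=\eta/(1+|\eta|_1)$ whose values and partial derivatives are bounded by $K$ on the simplex $\{y\ge0,\ |y|_1\le1\}$. In Model II, call it $K$-regular if it is bounded by $K$.

**Lemma B.2.** *Let $J\subset(0,\infty)$ be an interval with $|J|\ge1/3$, and let $0<\tau\le1$.*

*(a) If $f$ is $K$-regular, then*
$$\mathbb P\Big(\Big|\frac1{|J|}\int_Jf\,dN^i-\tilde{\mathbb E}[f\lambda]\Big|>K\tau\Big)\le\frac C{|J|\tau^2}.$$

*(b) In Model I, let $f$ be $K$-regular. In Model II, let $f$ be a $\{0,1\}$-valued function of the event counts in at most $K$ sets of the form $\{k\}\times(\text{interval of lags})$. Then*
$$\mathbb P\big(\|\bar B_Jf-Bf\|_\infty>K\tau\big)\le\frac C{|J|\tau^3}.$$

**Proof for Model I.** The partial derivatives of $y$ with respect to $\eta$ are at most $(1+|\eta|_1)^{-1}$ in absolute value. So each $h\in\{fx_k,f\lambda\}$ is a $CK$-Lipschitz function of $\eta$. Inserting an event at time $c$ changes $\int_Jh\,dt$ by at most $CK\phi(c)$, where $\phi(c)=\sum_k\int_J\varphi_{ik}(t-c)\,dt$. We have $\phi\le D$ and $\int\phi=D|J|$. By (F2) and Cauchy–Schwarz, the stationary variance of $\int_Jh\,dt$ is at most $CK^2\,\mathbb E_cS^2\int\phi^2\le CK^2|J|$.

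Next, $\mathbb E\int_0^\infty|\tilde\eta-\eta|_1dt\le C$, where $\tilde\eta$ is the stationary state. Here (F3) controls the extra events after time $0$, and the finite kernel means control those before $0$. So replacing $\tilde N$ by $N$ changes $\int_Jh\,dt$ by at most $CK$ in mean. Finally, $\int_Jf(dN^i-\lambda\,dt)$ has mean zero and variance at most $CK^2|J|$. The Chebyshev and Markov inequalities give (a) and (b).

**Proof for Model II.** *Step 1: local sums.* Call $F=\sum_{s\in\tilde N^k\cap J}Y_s$ a *local sum* if $Y_s$ is a fixed function of the events in $[s-L,s+L]$ as seen from $s$, and $|Y_s|\le3K\tilde N[s-L,s+L]$.

Inserting an event at time $c$ changes $F$ only if $c$ is within $L$ of $J$. The change is at most $6K$ times the square of the resulting count in $[c-2L,c+2L]$. Insert a cluster one event at a time. By Cauchy–Schwarz, the squared total change is at most
$$36K^2S\sum_{c\in\text{cluster}}\mathbf 1\{\operatorname{dist}(c,J)\le L\}\,\big(S+\tilde N[c-2L,c+2L]\big)^4 .$$
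By (F1) and (F2),
$$\operatorname{Var}F\le CK^2(|J|+2L)\,\mathbb E_cS^6\le CK^2|J|. \tag{8}$$

*Step 2: initial and boundary effects.* Call an event of $\tilde N$ after time $-L$ *exceptional* if it lies within $L$ of an endpoint of $J$, or belongs to $\tilde N-N$, or belongs to $N$ and lies within $L$ of an event of $\tilde N-N$. By (F1) and (F3), including the independence in (F3), the expected number of exceptional events is at most $C$.

The integral $\int_Jf\,dN^i$ differs from the stationary local sum with $Y_s=f(s)$ only in exceptional terms. That sum has mean $|J|\tilde{\mathbb E}[f\lambda]$, so (8) proves (a). Likewise, for all $u$ at once, $B_Jf(k,u)$ differs only in exceptional terms from the stationary sum
$$\sum_{s\in\tilde N^k\cap J}f(s+u),\qquad\text{whose mean is }|J|\,Bf(k,u). \tag{9}$$

*Step 3: uniformity in $u$.* As $u$ increases, each event enters and leaves each of the $K$ lag intervals at most once. So $u\mapsto f(s+u)$ has total variation at most $2K\tilde N[s-L,s+L]$ on $(0,L]$. Let $Y_s^+(u)$ be its variation on $(0,u]$, and let $Y_s^-(u)=Y_s^+(u)-f(s+u)$. Both are nondecreasing in $u$, and both define local sums.

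Fix a sign and let $\bar y(u)=|J|^{-1}\mathbb E\sum_sY_s^\pm(u)$. This function is nondecreasing and bounded by $CK$. Its level sets split $(0,L]$ into at most $C/\tau$ intervals, possibly singletons, on each of which it oscillates by at most $K\tau/8$.

On each such interval, $\inf_uY_s^\pm(u)$ and $\sup_uY_s^\pm(u)$ again define local sums. By monotone convergence their means are $|J|\inf\bar y$ and $|J|\sup\bar y$. Apply (8) and Chebyshev's inequality to these $C/\tau$ sums, with tolerance $|J|K\tau/8$. Outside an event of probability $C/(|J|\tau^3)$, the sum (9) is then within $|J|K\tau/2$ of its mean for every $u$. Markov's inequality handles the exceptional terms.

*Step 4: coordinate $0$.* Inserting an event changes $\int_Jf\,dt$ by at most $L$, and only if the event is within $L$ of $J$. By (F2) the stationary variance is at most $C|J|$. By (F1) and (F3), passing to $N$ costs at most $C$ in mean. This completes (b). ∎

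### B.4 Proof of Theorem 3.2

The matrix $Q_0$ and the maps $\hat R,\hat w_j$ are determined at time $n$, and $r_j$ is determined at time $T-n$. So $v$ is predictable with bounded paths, and Theorem 3.1 gives (a), without Assumption S. We turn to (b) and (c).

**Step 1: a good event.** Put $\kappa=T^{-2/7}$, $b_j=Re_j$, and $(f,g)_J=|J|^{-1}\int_Jfg\,dN^i$. Let $\Omega_T$ be the event that, for each $J\in\{J_1,J_2,J_3\}$,
$$\|\bar B_J\Pi-G\|\le\kappa,\qquad\max_{l\le m}\|\bar B_Jf_l-Bf_l\|_\infty\le\kappa,\qquad|(f,g)_J-(f,g)|\le\kappa, \tag{10}$$
where $f,g$ range over $\{1,b_1,\dots,b_D,g_1,\dots,g_m\}$. These features are deterministic and bounded by $C$, and their products are $Cm$-regular.

Apply Lemma B.2 with $K$ of order $m$ and $\tau$ of order $\kappa/m$. For the first inequality in (10), apply it to the probes of the unit vectors in Model I, and to $\chi_0,\chi_1$ together with (5) in Model II. A union bound gives
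$$\mathbb P(\Omega_T^c)\le\frac{Cm^4}{n\kappa^3}\le Cm^4T^{-3/70}\le CT^{-1/30}.$$
Below we work on $\Omega_T$ and take $T\ge C$. Smaller $T$ are covered by enlarging the constant in the probability bound. Taking $f=g=1$ in (10) gives $N^i(J)\le C|J|$ for each block.

**Step 2: the pilot finds the efficient weights.** By Lemma B.1 and a Neumann series, $\hat G$ is invertible and $\|\hat G^{-1}-G^{-1}\|\le C\kappa$. Hence $\hat Re_j$ and $f_l-\hat R\bar B_{J_1}f_l$ are uniformly within $C\kappa$ of $b_j$ and $g_l$. Put $w_{j,\beta}=b_j+\sum_l\beta_lg_l$. For every block $J$, (10) yields
$$\big|(\hat w_{j,\beta},\hat w_{k,\beta'})_J-(w_{j,\beta},w_{k,\beta'})\big|\le C\kappa(1+|\beta|_1)(1+|\beta'|_1). \tag{11}$$

Let $V_{j,m}=\min_\beta\{\|w_{j,\beta}\|^2+|\beta|_2^2/m\}$. We have $Bw_{j,\beta}=e_j$ and $w_j^*-b_j\in\ker B$. The density statement of Lemma B.1 therefore gives $V_{j,m}\to\sigma_j^2$ as $m\to\infty$.

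Comparison with $\beta=0$ shows that the population and empirical minimizers both satisfy $|\beta|_2^2\le Cm$, and hence $|\beta|_1\le Cm$. It also shows that $\hat\Sigma_{jj}\le C$. By (11) and the orthogonality $w_j^*\perp\ker B$,
$$\|w_{j,\hat\beta_j}-w_j^*\|^2=\|w_{j,\hat\beta_j}\|^2-\sigma_j^2\le V_{j,m}-\sigma_j^2+Cm^2\kappa\longrightarrow0 .$$
Using (11) again, $\hat\Sigma\to\Sigma$ uniformly on $\Omega_T$, and
$$|(\hat w_j,\hat w_k)_{J_2}-\hat\Sigma_{jk}|\le Cm^2\kappa. \tag{12}$$

**Step 3: the repair leaves a second-order imbalance.** We can write $\hat w_j=\sum_l\hat\beta_{jl}f_l+\Pi h_j$ with $\|h_j\|_\infty\le Cm$. Since $\bar B_{J_1}\hat R$ is the identity, $\bar B_{J_1}\hat w_j=e_j$. Thus $r_j=(\bar B_{J_1}-\bar B_{J_2})\hat w_j$, and (10) gives $\|r_j\|_\infty\le Cm\kappa$. After the repair block,
$$B_{(0,T]}v_j-e_j=-r_j+\bar B_{J_3}\Pi\hat G^{-1}r_j=(\bar B_{J_3}\Pi-\hat G)\,\hat G^{-1}r_j .$$
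Therefore
$$\|B_{(0,T]}v_j-e_j\|_\infty\le Cm\kappa^2=CmT^{-4/7}. \tag{13}$$

**Step 4: every proposal is accepted.** On $J_2$ we have $|v|\le Cm/T$. On $J_3$ we have $|v|\le Cm\kappa/n\le Cm/T$, and
$$|J_2|\int_{J_3}|v|^2dN^i\le CTm^2\kappa^2/n\le Cm^2\kappa .$$
Let $Q_t^v=Q_0-\int_{(0,t]}vv^\top dN^i$. By (12), $|J_2|Q_T^v=T^{-1/4}\mathbb I+O(m^2\kappa)$. Since $m^2\kappa=o(T^{-1/4})$ and $T/3\le|J_2|\le T$,
$$\tfrac12T^{-5/4}\mathbb I\preceq Q_T^v\preceq6T^{-5/4}\mathbb I. \tag{14}$$
As $Q_{t-}^v\succeq Q_T^v$, it follows that $(v^\top(Q_{t-}^v)^{-1}v)^{3/2}\le Cm^3T^{-9/8}$ for all $t$. A sum of $N_T^i+1$ such terms is at most $Cm^3T^{-1/8}\le2\delta$. Induction over the events in (3) shows that $w=v$ and $Q=Q^v$.

**Step 5: conclusion.** The function $B1$ equals $1$ at coordinate $0$ and equals a stationary event rate elsewhere, so $B1\ge1/C$. By (10) with $f_1=1$, we get $B_{(0,T]}1\ge T/C$. Then (13) gives $\rho_j\le CmT^{-11/7}$. Substituting this and (14) into (4),
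$$\ell_j=c_{\varepsilon-3\delta}(\hat\Sigma+T^{-1/4}\mathbb I)\sqrt{\frac{\hat\Sigma_{jj}+T^{-1/4}}{|J_2|}}+O(\sqrt m\,T^{-5/8})+O(mT^{-4/7}).$$
Since $\hat\Sigma\to\Sigma$ uniformly on $\Omega_T$, $\delta\to0$ and $|J_2|/T\to1$, this proves the width claim in (b). It also proves (c), because $\hat\Sigma_{jj}\le C$ and $c_{\varepsilon-3\delta}\le z_{\varepsilon/4D}$.

By (13), $\hat{\boldsymbol\alpha}-\boldsymbol\alpha_i=M_T+o_{\mathbb P}(T^{-1/2})$. Lemma 3.1 gives $Q_0^{-1/2}(M_T+Q_T^{1/2}Z)\Rightarrow\mathcal N(0,\mathbb I)$. Also $TQ_0\to\Sigma$ and $TQ_T\to0$ in probability. Slutsky's lemma yields the normal limit, and then the limiting coverage $1-\varepsilon$. ∎

### B.5 Proof of Theorem 3.3

We use the standard local asymptotic argument; see [8] for the corresponding convolution theorem.

For a bounded function $h$ on $\mathcal U$, the score $\psi_h=X(\theta h)/\lambda$ is bounded by $\|h\|_\infty$. By (1) and continuity,
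$$(w,\psi_h)=\langle Bw,\theta h\rangle\qquad\text{for all }w\in\mathcal W. \tag{15}$$
Since $\theta>0$ almost everywhere, the orthogonal complement of the scores is $\ker B$. Each $w_j^*$ is therefore a limit of scores. Choose $h=(h_1,\dots,h_D)$ so that $\psi=(\psi_{h_1},\dots,\psi_{h_D})$ is close enough to $w^*$ to have a positive definite Gram matrix $\Gamma$.

For $\beta\in\mathbb R^D$, let $\mathbb P_\beta$ be the law obtained by replacing $\theta$ with $\theta(1+\beta^\top h/\sqrt T)$. This is a stable parameter of the model for large $T$. Its target is $\boldsymbol\alpha_i+H\beta/\sqrt T$, where $H_{jl}=\langle e_j,\theta h_l\rangle=(w_j^*,\psi_{h_l})$ by (15). The point-process likelihood formula [12, Chapter III] and a Taylor expansion give
$$\ln\frac{d\mathbb P_\beta}{d\mathbb P_0}=\frac{\beta^\top}{\sqrt T}\int_0^T\psi\,(dN^i-\lambda\,dt)-\frac1{2T}\int_0^T(\beta^\top\psi)^2dN^i+O(N_T^iT^{-3/2}).$$

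The entries of $\psi\psi^\top$ are $K$-regular for some $K$. In Model II this is just boundedness. In Model I, each score is a ratio of affine functions of $y$ whose denominator is at least $\min(\mu_i,\alpha_{i1},\dots,\alpha_{iD})>0$. Lemma B.2(a) thus gives $T^{-1}\int_0^T\psi\psi^\top dN^i\to\Gamma$ in probability.

The normalized score martingale has jumps of size $O(T^{-1/2})$, so it converges in law to $\mathcal N(0,\Gamma)$ by the martingale central limit theorem [12, Chapter VIII]. The family is therefore locally asymptotically normal with information $\Gamma$, and each $\mathbb P_\beta$ is contiguous to $\mathbb P_0$.

We apply the local asymptotic minimax theorem [19, Theorem 3.11.5] to the centers $\check{\boldsymbol\alpha}$ of the given boxes. For a closed, symmetric, convex set $E$, it states that
$$\sup_{\mathcal F}\ \liminf_{T\to\infty}\ \max_{\beta\in\mathcal F}\ \mathbb P_\beta\big(\sqrt T(\check{\boldsymbol\alpha}-\boldsymbol\alpha_i)-H\beta\notin E\big)\ \ge\ \mathcal N(0,H\Gamma^{-1}H^\top)(E^c),$$
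where $\mathcal F$ ranges over the finite subsets of $\mathbb R^D$.

Take $E=\prod_j[-a_j-\gamma,a_j+\gamma]$ with $\gamma>0$. By contiguity, $\sqrt T\ell_j'\le a_j+\gamma$ for all $j$ with $\mathbb P_\beta$-probability tending to one. The coverage assumption then bounds the left side by $\varepsilon$. Finally let $\psi\to w^*$, so that $H\Gamma^{-1}H^\top\to\Sigma$, and let $\gamma\to0$. ∎
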